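\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Sen}{\mathrm{Sen}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Screen first, aggregate second: the exact power of distance-assisted multiple testing in a sparse Gaussian model with noisy distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance-assisted procedures such as DART2 convert the distances between hypotheses into a tree and then test along the tree. We ask how much power the distances contain, and how much of it survives this conversion. We work in a sparse Gaussian model where the signals are too weak for the Benjamini--Hochberg procedure. Each of the $m$ hypotheses is close to about $m^\gamma$ others by chance, and the alternatives are also close along the edges of a sparse random graph. For all but countably many signal strengths, we find the exact limiting sensitivity available to a procedure whose false discovery proportion stays away from one. It is a tail probability of the balanced load of that graph. It is attained by a procedure that needs no model parameters and controls the FDR in finite samples for every distance matrix. In contrast, below the threshold at which the distances alone locate alternatives, every summary of the distances with at most $m^{1+\gamma-\epsilon}$ bits gives vanishing sensitivity. This covers any single aggregation tree and polynomially large families of trees. Finally, we identify a signal strength above which the optimum is reached in nearly linear time, and below which all low-degree statistics fail.
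\end{abstract}

\section{Introduction}

Large testing problems often come with information about pairs of hypotheses. Two genes may be co-expressed, two taxa may be related, and two brain regions may be connected. Such information is usually recorded as a distance, with the hope that a short distance indicates a shared status. Measured distances are noisy, however. Among the many pairs that look close, only a few may be close for a reason.

Existing methods use ancillary information in two main ways. The first attaches a covariate or weight to each hypothesis \citep{lei,cai,chao}. The second pools the statistics of nearby hypotheses, either over nearest neighbors \citep{zhang} or along an aggregation tree, as in DART \citep{dart}. DART2 \citep{dart2} adds a refining stage to protect against a misleading tree, and its authors ask whether trying many random orderings would bring more power. Other methods smooth over the distances with kernels \citep{lasla,perets}. The theory in these papers concerns validity, or power relative to a baseline or to an oracle of a given form. To our knowledge, it has not been determined how much power any procedure could draw from noisy distances, or whether a tree can deliver that power.

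We answer both questions in the model of Section~\ref{sec:model}. There are about $m^{1-\beta}$ alternatives with Gaussian mean $\sqrt{2r\log m}$. We take $r<\beta$, so that the Benjamini--Hochberg (BH) procedure has vanishing sensitivity \citep{ac}. Every hypothesis has about $m^\gamma$ misleading neighbors, with $0<\gamma<\beta$, and an alternative has a bounded expected number of helpful neighbors. There are three findings.
\begin{itemize}
\item \textit{The optimal sensitivity has an exact formula.} Except for countably many $r$, it equals $\P\{\ell>(\beta-r)/(\beta-\gamma)\}$, where $\ell$ is the limiting balanced load of the graph of helpful links. One procedure attains it without knowing the parameters. For independent Gaussian statistics, that procedure controls the false discovery rate (FDR) whatever the distances are.
\item \textit{Building the tree first can lose all of it.} Below the threshold at which the distances alone locate alternatives, no procedure based on $m^{\gamma-\epsilon}$ trees built from the distances has positive limiting sensitivity, unless nearly all its rejections are false. Random orderings do not help, in any number. This happens in models where the optimal sensitivity is arbitrarily close to one.
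\item \textit{Computation changes at $r=\gamma$.} For $r>\gamma$, it is optimal to screen the hypotheses first and then form connected components. For $r<\gamma$, a statistic needs degree of order at least $m^{1-\beta}$ in the distances to be correlated with the truth, although exhaustive search may still succeed.
\end{itemize}

The closest theory concerns the recovery of a hidden community. \citet{hwx} find thresholds for recovering almost all or all of a community. \citet{saad} add information at the vertices, and \citet{kada} study belief propagation with such information. In our regime only part of the alternative set can be found, and the problem is to determine how much. Balanced loads were introduced by \citet{hajek}, and their limit theory is due to \citet{as}. \citet{du} used them to describe partial recovery in graph matching, and \citet{lee} obtained density formulas for other planted subgraphs. Forming components after thresholding is a familiar device in cluster detection \citep{ag}. The sources of the proof techniques are given next to the theorems.

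Section~\ref{sec:methods} presents the model, the procedure and the theorems. Section~\ref{sec:num} evaluates the limits in an example, and Section~\ref{sec:disc} discusses their scope. The Appendix contains all proofs.

\section{Methods}\label{sec:methods}

\subsection{Hypotheses and distances}\label{sec:model}

We observe independent statistics $T_i\sim N(\theta_i,1)$, $i\in[m]$, and distances $d_{ij}$, $i<j$. Hypothesis $i$ is null if $\theta_i\le0$. Let $S$ be the set of alternatives and $\sigma_i=\one\{i\in S\}$. A rejection set $R$ has false discovery proportion and sensitivity
\[
\FDP(R)=\frac{|R\setminus S|}{|R|\vee1},\qquad \Sen(R)=\frac{|R\cap S|}{|S|\vee1},
\]
and $\FDR=\E\,\FDP$. Validity will need no further assumptions.

To study power, fix $0<\gamma<\beta<1$ and $0<r<\beta$, and write
\[
L=\log m,\quad \pi=m^{-\beta},\quad s=m\pi,\quad \mu=\sqrt{2rL},\quad q=m^{\gamma-1},\quad b=\beta-\gamma .
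\]
Fix also a finite set of types, with positive probabilities $\nu_k$, and a nonzero symmetric matrix $(w_{kl})$ with nonnegative entries. Let $\lambda=\max w_{kl}$. The \emph{noisy distance model} is generated as follows, with fresh randomness at each step.
\begin{itemize}
\item \textit{Statuses and statistics.} The $\sigma_i$ are independent Bernoulli$(\pi)$, and $\theta_i=\mu\sigma_i$.
\item \textit{Helpful links.} Each alternative draws a type from $\nu$. Two alternatives of types $k$ and $l$ are linked with probability $w_{kl}/s$, independently over pairs. The links form a graph $H$ on $S$.
\item \textit{Distances.} Let $d^0_{ij}$ be independent uniform variables on $(0,1)$. Set $d_{ij}=q\,d^0_{ij}$ if $ij\in H$, and $d_{ij}=d^0_{ij}$ otherwise.
\end{itemize}
Only $T$ and $d$ are observed. A helpful partner is thus hidden among roughly $m^\gamma$ equally close neighbors. Types can represent several clusters of alternatives, and a type without links represents alternatives on which the distances are silent. Our procedure uses only the ranks of the distances. One may therefore replace $d_{ij}$ by $1+d_{ij}$, which satisfies the triangle inequality.

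The optimal sensitivity depends on $H$ through its balanced loads. Let each link divide one unit of mass between its endpoints, and call the total received by $i$ its load $\ell_i$. The division is \emph{balanced} if no link gives mass to an endpoint whose load is strictly larger than that of the other endpoint. Balanced divisions exist, and they all give the same loads \citep{hajek}.

The graph $H$ converges locally, in probability, to a branching tree. The root has a type drawn from $\nu$, and a vertex of type $k$ has Poisson$(w_{kl}\nu_l)$ children of type $l$ \citep{bjr,hof}. We use the following result of \citet[Theorem 1]{as}: if finite graphs converge locally to a limit with finite mean degree, then their empirical load distributions converge weakly to a law that depends only on the limit. Let $\ell$ have this law for our tree. Let $\varrho$ be the essential supremum of $\ell$, and let $N\le\infty$ be the size of the tree. None of these depends on $(\beta,\gamma,r)$. Define
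\begin{equation}\label{eq:psi}
\kappa=\frac{\beta-r}{\beta-\gamma},\qquad \Psi=\P(\ell>\kappa).
\end{equation}
The ratio $\kappa$ has a simple meaning. Locating one alternative requires $\beta L$ nats of information. Its own statistic supplies $rL$, and each helpful link supplies $bL$, which the two endpoints must share. So an alternative needs the equivalent of $\kappa$ links to itself.

\subsection{Algorithm}

Algorithm~\ref{alg} screens the individual hypotheses, aggregates the survivors, and refines the result. We call it SAR. It has a fast version and an exhaustive version. Throughout, $m\ge3$, $\bar\Phi$ is the standard Gaussian tail function, and
\[
\omega=L^{-1/4},\qquad \mathcal N=\{\lfloor(1+1/L)^h\rfloor:h=0,1,\dots\}\cap[m].
\]

\begin{algorithm}[ht]
\KwData{Statistics $T_i$, distances $d_{ij}$, level $\alpha$.}
\KwResult{Rejection set $R$.}
Draw independent $\xi_i\sim N(0,1)$ and set $T_i'=\sqrt{1-\omega^2}\,T_i+\omega\xi_i$, $T_i''=\omega T_i-\sqrt{1-\omega^2}\,\xi_i$\;
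\tcp{Screening stage}
For $0\le a\le\lceil\log_2m\rceil$, set $C_a=\{i:\bar\Phi(T_i')\le2^{-a}\}$\;
\tcp{Aggregation stage}
For $0\le j\le\lceil2\log_2m\rceil$, let $G_j$ be the graph of the $\min\{2^j,\binom m2\}$ closest pairs\;
\For{every $a$, every $j$ and every $n\in\mathcal N$}{
Record as a candidate the union of the components of $G_j[C_a]$ with at least $n$ vertices\;
In the exhaustive version, also record an $n$-subset of $C_a$ that spans the most edges of $G_j$ (or $\emptyset$ if $|C_a|<n$)\;
}
\tcp{Refining stage}
Let $J$ be the number of candidates, counted with repetition\;
For each candidate $A$, apply BH at level $\alpha/J$ to $\{\bar\Phi(T_i''):i\in A\}$\;
Return the union $R$ of these rejection sets.
\caption{SAR procedure}\label{alg}
\end{algorithm}

\subsubsection*{Screening and aggregation stages}

DART2 decides which hypotheses to pool before it looks at their statistics. In our model, a misleading neighbor and a helpful one look alike at that point. Screening removes most of the misleading neighbors and keeps almost all of the helpful ones. The grids remove the need to know any parameter, and they give only $J=O(L^4)$ candidates. The fast version runs in time $m^2L^{O(1)}$, which is nearly linear in the size of the distance matrix.

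\subsubsection*{Refining stage}

As in DART2, a last stage tests the selected hypotheses individually. Here it uses a weak independent copy of each statistic, obtained by Gaussian data fission \citep{ry,leiner}. This standard device gives exact validity.

\begin{thm}\label{thm:fdr}
Let $T_i\sim N(\theta_i,1)$ be independent. For every $\theta\in\mathbb R^m$, every fixed distance matrix and every $\alpha\in(0,1)$, both versions of SAR have $\FDR\le\alpha$.
\end{thm}

\subsection{Optimal sensitivity}

Below, a \emph{procedure} is any rule based on $(T,d)$ and independent randomness. It may know all model parameters. Limits are taken as $m\to\infty$.

\begin{thm}\label{thm:opt}
In the noisy distance model, suppose $\P(\ell=\kappa)=0$, which excludes at most countably many $r$. Let $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item Exhaustive SAR, run at any level $\alpha\in[1/L,1)$, satisfies $\P\{\Sen(R)\ge\Psi-\eta\}\to1$.
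\item If $r>\gamma$, the same holds for fast SAR, and
\[
\Psi=\P\Big(N>\frac{\beta-\gamma}{r-\gamma}\Big).
\]
\item Every procedure satisfies $\P\{\FDP(R)\le1-\eta,\ \Sen(R)\ge\Psi+\eta\}\to0$.
\end{enumerate}
\end{thm}

With $\alpha=1/L$, SAR reaches sensitivity $\Psi$ with vanishing FDP. Even allowing $99\%$ of the rejections to be false would not improve on this. Part (c) is stated for the FDP because an FDR constraint alone permits rejecting everything with probability $\alpha$. Its proof compares the posterior entropy at two nearby information levels, following the area-theorem idea from coding theory \citep{mmu}.

The distances therefore move the boundary for positive sensitivity from $r=\beta$ down to $r=\beta-\varrho(\beta-\gamma)$. If $\varrho>\beta/(\beta-\gamma)$, this boundary is negative, and the distances locate a positive fraction of the alternatives without any statistics.

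\subsection{Trees and other summaries}

A \emph{$B$-bit summary procedure} first computes from $d$, without seeing $T$, a summary $W$ that takes at most $2^B$ values. It then chooses $R$ from $(T,W)$. Both steps may use unlimited computation and unlimited shared randomness.

\begin{thm}\label{thm:tree}
In the noisy distance model, suppose $\varrho<\beta/(\beta-\gamma)$, and let $\epsilon,\eta>0$. Every summary procedure with $B\le m^{1+\gamma-\epsilon}$ satisfies
\[
\P\{\FDP(R)\le1-\eta,\ \Sen(R)\ge\eta\}\to0 .
\]
\end{thm}

An ordering, or an aggregation tree with $O(L)$ layers, takes $m^{1+o(1)}$ bits. The theorem therefore covers DART and DART2, with any rule for building such a tree from the distances. It also covers $m^{\gamma-\epsilon}$ trees used together, lists of $m^{\gamma-\epsilon}$ nearest neighbors, and distance-based covariates of dimension $m^{\gamma-\epsilon}$ stored to polynomial precision. Purely random orderings are shared randomness and cost no bits. In this model, then, the random orderings proposed by \citet{dart2} cannot raise the limiting sensitivity.

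Both conditions are sharp. The list of pairs with $d_{ij}\le q$ is sufficient for $d$, and with high probability it takes $O(m^{1+\gamma}L)$ bits. If $\varrho>\beta/(\beta-\gamma)$, the proof of Theorem~\ref{thm:opt}(a) with $t=0$ and $C=[m]$ finds, from $d$ alone, a set of $O(s)$ hypotheses that holds a positive fraction of $S$. This set is an $m$-bit summary.

The proof of Theorem~\ref{thm:tree} replaces a general summary by a short list of pairs. It uses a decomposition known in communication complexity and extremal set theory \citep{goos,kz}. The main step is then to show that no short list captures a positive fraction of the helpful links.

\subsection{Computational threshold}

When $\varrho>1$, there are values $r<\gamma$ with $\Psi>0$. This is the case, for example, whenever the mean degree of $H$ exceeds two. For these values we have used exhaustive search. We examine whether it is needed in the low-degree framework of \citet{sw}.

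Let $\mathcal P_D$ consist of the square-integrable finite sums of functions that each depend on $T$ and on at most $D$ distances. The dependence on $T$ is unrestricted. Put
\[
\Corr_D=\sup_{f\in\mathcal P_D,\ \E f^2>0}\frac{\E(f\sigma_1)}{\sqrt{\pi\E f^2}} .
\]
The smallest mean squared error for estimating $\sigma_1$ within $\mathcal P_D$ is $\pi(1-\Corr_D^2)$. The estimate $f=0$ has error $\pi$.

\begin{thm}\label{thm:comp}
In the noisy distance model:
\begin{enumerate}[label=(\alph*)]
\item if $r<\gamma$, then $\Corr_D\to0$ for every sequence $D=o(m^{1-\beta})$;
\item if $r>\gamma$, then $\liminf\Corr_D>0$ for some constant $D$.
\end{enumerate}
\end{thm}

The necessary degree thus jumps at $r=\gamma$ from a constant to at least the order of the number of alternatives. Part (a) is an unconditional statement about $\mathcal P_D$. It is evidence, but not a proof, that no polynomial-time procedure succeeds. We use the orthogonal-expansion method of \citet{sohn}, together with conditioning of the kind used for detection by \citet{dmw}. The conditioning removes the rare large statistics and dense neighborhoods that would otherwise dominate the bound.

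\section{Numerical Illustration}\label{sec:num}

This section evaluates the limits above and involves no simulation. In analogy with the misleading level of \citet{dart2}, let a fraction $\tau$ of the alternatives have no helpful links, and link each pair of the others with probability $\lambda/s$. Put $\lambda_\tau=\lambda(1-\tau)$. For $r>\gamma$, Theorem~\ref{thm:opt}(b) and the Borel law for the size of a Poisson tree give
\[
\Psi=(1-\tau)\Big\{1-\sum_{1\le n\le(\beta-\gamma)/(r-\gamma)}\frac{e^{-n\lambda_\tau}(n\lambda_\tau)^{n-1}}{n!}\Big\}.
\]
Table~\ref{tab} takes $\beta=0.6$, $\gamma=0.5$ and $\lambda=4$. To check that Theorem~\ref{thm:tree} applies, count the sets of $xs$ alternatives that span at least $5xs$ links. For $|S|=(1+o(1))s$, a Chernoff bound shows that their expected number is at most
\[
\exp\big[xs\{1-\log x+5\log(2ex/5)-2x+o(1)\}\big].
\]
The expression in braces increases on $(0,1]$ and is negative at $x=1$. Hence $\varrho\le5<\beta/(\beta-\gamma)=6$.

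\begin{table}[ht]
\centering
\caption{Limiting sensitivity with the FDP bounded away from one.}\label{tab}
\begin{tabular}{lccccc}
\hline
$\tau$&0&0.2&0.4&0.6&0.8\\
\hline
Fast SAR (optimal), $r=0.58$&0.98&0.77&0.55&0.32&0.11\\
Fast SAR (optimal), $r=0.53$&0.98&0.76&0.53&0.28&0.06\\
BH, or any procedure based on one tree&0&0&0&0&0\\
\hline
\end{tabular}
\end{table}

More generally, $\tau=0$ and $r>(\beta+\gamma)/2$ give $\Psi=1-e^{-\lambda}$. The same counting shows that $\varrho$ is finite for every $\lambda$, so Theorem~\ref{thm:tree} applies once $\gamma$ is close enough to $\beta$. The gap between fast SAR and every tree can therefore be arbitrarily close to one.

\section{Discussion}\label{sec:disc}

DART2 separates two tasks: using the distances to find promising hypotheses, and checking these hypotheses individually. Our results support that separation. In the noisy distance model, a refining stage gives validity for every distance matrix at no cost in limiting sensitivity. The costly step is the earlier one, in which the distances are reduced to a tree. Under the condition of Theorem~\ref{thm:tree}, it takes the statistics to tell which short distances matter.

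The model has limits. The misleading distances are independent across pairs, and the helpful graph has few short cycles. Low-dimensional Euclidean distances have short summaries, and Theorem~\ref{thm:tree} says nothing against trees in that setting. The power results are first-order asymptotics, and convergence may be slow. We have not determined the sensitivity at the excluded values of $r$, or the best sensitivity of a summary when $\varrho\ge\beta/(\beta-\gamma)$.

\appendix
\section{Proofs}

\subsection{Proofs of main theorems}

We identify a graph with its edge set. We write $e_H(A)$ for the number of edges of $H$ inside $A$, and $V(K)$ for the set of endpoints of an edge set $K$. Entropy and mutual information are denoted by $\Ent$ and $I$, in nats. ``With high probability'' means with probability tending to one. Put
\[
\kappa_t=\frac{\beta-t}{b},\qquad \Gamma(y)=\E(y-\ell)_+,\qquad \cL_i=e^{\mu T_i-\mu^2/2},
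\]
so that $\kappa=\kappa_r$. Note that $sq=m^{-b}$. For $K\subset H$, put
\[
M_K(y)=\max_{V(K)\subset B\subset S}\{e_H(B)-y|B|\},\qquad M=M_\emptyset .
\]
We use some elementary facts without comment. First, $|S|/s\to1$ in probability, and $|H|\le\lambda s$ with high probability. Second, $|S|/s$ and $|H|/s$ are bounded in $L^2$. Third, $\E\sum_{i\in S}\deg_H(i)^2=O(s)$, so any $o_P(s)$ vertices meet only $o_P(s)$ links.

Let $G=\{ij:d_{ij}\le q\}$. Then $G$ is the union of $H$ and an independent Erd\H os--R\'enyi graph with edge probability $q$, whose law we call $Q$. Thus
\begin{equation}\label{eq:lik}
\P(G=g\mid S,H,T)=Q(g)\,q^{-|H|}\one\{H\subset g\}.
\end{equation}
Given $(S,H,T,G)$, the distances are independent. They are uniform on $(0,q)$ for pairs in $G$, and uniform on $(q,1)$ for the other pairs. So each $d_{ij}$ can be generated from the indicator $G_{ij}$ and an independent uniform variable. In the impossibility proofs we condition on these variables and on the randomness of the procedure. It then suffices to treat arbitrary sequences of deterministic functions of $(T,G)$.

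Let $x(A)$ be the number of pairs in $A$ with $d^0_{ij}\le5q$. For $0\le t<\beta$, call a random set $C$ a \emph{$t$-screen} if, given $(S,H)$, the set $C\setminus S$ is independent of $d^0$ and contains each null independently with probability at most $m^{-t}$. We need five lemmas.

\begin{lem}\label{lem:load}
For $y>0$, we have $M(y)=\sum_{i\in S}(\ell_i-y)_+$, and the maximum is attained at $B=\{i:\ell_i>y\}$. In probability and in mean,
\[
M(y)/s\to\E(\ell-y)_+,\qquad \{y|S|-|H|+M(y)\}/s\to\Gamma(y).
\]
Moreover, $\min(\ell,1)$ has the same law as $1-1/N$.
\end{lem}

\begin{lem}\label{lem:count}
If $C$ is a $t$-screen, then with high probability
\[
\sum_{A\subset C\cup S,\ |A|\le2s}m^{\,b\{x(A)-\kappa_t|A\setminus S|\}}\le e^{14s}.
\]
\end{lem}

\begin{lem}\label{lem:up}
If $C$ is a $t$-screen and $K$ is a random subset of $H$, then
\[
\Ent(S\mid G,C\cup S,K)\le bL\,\E\{\kappa_t|S|-|H|+M_K(\kappa_t)\}+o(sL).
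\]
\end{lem}

\begin{lem}\label{lem:low}
For $0\le r<\beta$,
\[
\Ent(S\mid G,T)\ge bL\,\E\{\kappa_r|S|-|H|+M(\kappa_r)\}-o(sL).
\]
\end{lem}

\begin{lem}\label{lem:list}
Suppose $\varrho<\kappa_0=\beta/b$ and $0<\epsilon<\gamma$. If $F=F(G)\subset G$ always has at most $m^{1+\gamma-\epsilon}$ edges, then $\E|F\cap H|=o(s)$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fdr}}]
The vectors $T'$ and $T''$ are independent, and $T_i''\sim N(\omega\theta_i,1)$. Given $T'$, the candidates are fixed. The p-values $\bar\Phi(T''_i)$ are independent, and they are super-uniform under the null. Each application of BH therefore has FDR at most $\alpha/J$ \citep{bh}. The FDP of a union is at most the sum of the FDPs of its members.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
\textbf{Preliminaries for (a) and (b).}
Suppose a candidate $A$ has, with high probability, $|A|\le3s$ and $|A\cap S|\ge\psi s$, where $\psi>0$ is a constant. Given $S$, the candidate is independent of $T''$. So all but $o_P(s)$ members of $A\cap S$ have $T_i''\ge\omega\mu/2$, and hence p-values at most $e^{-r\sqrt L/4}$. This is $o(\alpha/J)$, so BH rejects all of them. It therefore suffices to find good candidates.

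For a fixed $t\in[0,r)$, choose $a$ with $m^{-t}/2<2^{-a}\le m^{-t}$, and put $C=C_a$. This is a $t$-screen, and it misses each alternative with probability $o(1)$. Choose $j$ with $m^2q\le2^j<2m^2q$. The numbers of pairs at distance at most $q$ and at most $5q$ are $(1/2+o_P(1))m^2q$ and $(5/2+o_P(1))m^2q$. With high probability, therefore,
\begin{equation}\label{eq:sand}
H\subset G_j\subset H\cup\{ik:d^0_{ik}\le5q\}.
\end{equation}

\textbf{Part (a).}
We may assume $\Psi>0$. Take $\kappa<y<y'$ with $\P(\ell=y)=0$ and $\P(\ell>y')>0$. Take $t\in[0,r)$ with $\kappa_t\le y$, and $n\in\mathcal N$ with $n/s\to\P(\ell>y)$.

By Lemma~\ref{lem:load}, the set $\{i:\ell_i>y\}$ has $n+o_P(s)$ vertices and spans $M(y)+yn+o_P(s)$ links. Also $|C|\ge n$ with high probability, because $t<\beta$. Changing $o_P(s)$ vertices turns this set into an $n$-subset of $C$. So the densest $n$-subset $\hat A$ of $C$ satisfies
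\[
e_{G_j}(\hat A)\ge M(y)+yn-o_P(s).
\]
Put $B=\hat A\cap S$. By \eqref{eq:sand} and Lemma~\ref{lem:count}, with high probability,
\[
e_{G_j}(\hat A)\le e_H(B)+x(\hat A)\le M(y')+y'|B|+y(n-|B|)+O(s/L).
\]
Comparing the two bounds gives
\[
(y'-y)|B|\ge M(y)-M(y')-o_P(s)\ge(y'-y)\P(\ell>y')\,s-o_P(s).
\]
Since $\P(\ell>y')\uparrow\Psi$ as $y'\downarrow\kappa$, part (a) follows.

\textbf{Part (b).}
Here $1-\kappa=(r-\gamma)/b>0$, so Lemma~\ref{lem:load} gives the formula for $\Psi$. Let $n$ be the smallest integer larger than $b/(r-\gamma)$. It lies in $\mathcal N$ for large $m$. Choose $t\in(\gamma,r)$ with $n(t-\gamma)>b$. Let $A$ be the union of the components of $G_j[C]$ with at least $n$ vertices.

An alternative whose component in $H$ has at least $n$ vertices lies in $A$, unless $C$ misses one of $n$ specified vertices of that component. Thus $|A\cap S|\ge s\P(N\ge n)-o_P(s)=\Psi s-o_P(s)$.

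A null in $A$ belongs to a tree on $n$ vertices in $G_j[C]$. Either this tree consists of nulls, or the null is joined to $S$ by a path of at most $n$ edges through nulls of $C$. In both cases the edges concerned have $d^0\le5q$, by \eqref{eq:sand}. The expected numbers of nulls with these two properties are at most
\[
O\big(m^{1-t+(n-1)(\gamma-t)}\big)=o(s)\qquad\text{and}\qquad s\sum_{h=1}^n(5m^{\gamma-t})^h=o(s).
\]
So $|A|\le3s$ with high probability, which proves (b).

\textbf{Part (c).}
We first show that every rule with $|R|=O(s)$ satisfies
\begin{equation}\label{eq:mean}
\limsup\E|R\cap S|/s\le\Psi .
\end{equation}
Fix $\delta\in(0,\beta-r)$ and introduce extra observations $U_i$. Put $U_i=1$ for $i\in S$, and let the other $U_i$ be independent Bernoulli$(m^{-\delta})$. We bound $I(S;U\mid G,T)$ from both sides.

For $0<t<r$, the set $C=\{i:U_i=1,\ \bar\Phi(T_i)\le m^{-t}\}$ is a $(t+\delta)$-screen. Each index belongs to $S\setminus C$ with probability $o(\pi)$, so $\Ent(S\setminus C)=o(sL)$. Lemmas~\ref{lem:load} and~\ref{lem:up} give
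\[
\Ent(S\mid G,T,U)\le\Ent(S\setminus C)+\Ent(S\mid G,C\cup S)\le bsL\,\Gamma(\kappa_{t+\delta})+o(sL).
\]
Lemmas~\ref{lem:load} and~\ref{lem:low} give $\Ent(S\mid G,T)\ge bsL\,\Gamma(\kappa)-o(sL)$. Subtracting and letting $t\uparrow r$, we obtain
\begin{equation}\label{eq:Ilow}
\liminf\frac{I(S;U\mid G,T)}{sL}\ge b\{\Gamma(\kappa)-\Gamma(\kappa-\delta/b)\}\ge\delta\,\P(\ell\le\kappa-\delta/b).
\end{equation}

On the other hand, $I(S;U\mid G,T)$ is at most the expected Kullback--Leibler divergence of the law of $U$ given $S$ from any reference law that depends on $(G,T)$. Use independent bits with success probability $1/2$ on $R$ and $m^{-\delta}$ outside $R$. An index in $R$ contributes at most $\log2$. Outside $R$, a null contributes $0$ and an alternative contributes $\delta L$. Hence
\[
I(S;U\mid G,T)\le O(s)+\delta L\,(s-\E|R\cap S|).
\]
Combining this with \eqref{eq:Ilow} and letting $\delta\downarrow0$ proves \eqref{eq:mean}, since $\P(\ell=\kappa)=0$.

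Now take any procedure. If $\FDP(R)\le1-\eta$ and $|S|\le2s$, then $|R|\le2s/\eta$. So we may replace $R$ by $\emptyset$ whenever it is larger than this. Fix $\eta'>0$. Part (a) gives a candidate $\hat A$ with $|\hat A|\le2s$ and, with high probability, $|\hat A\cap S|\ge(\Psi-\eta')s$. Put $Y=|(R\cup\hat A)\cap S|/s$. Then $Y\ge\Psi-\eta'$ with high probability, and $\E Y\le\Psi+o(1)$ by \eqref{eq:mean}. It follows that $\E(Y-\Psi+\eta')_+\le\eta'+o(1)$, and so $\P(Y\ge\Psi+\eta/2)\le2\eta'/\eta+o(1)$. Since $\eta'$ is arbitrary, (c) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tree}}]
We may assume that $\epsilon<\gamma$, that $B=m^{1+\gamma-\epsilon}$, that $W=W(G)$ is deterministic, and that $|R|\le2s/\eta$. Fix $r'\in(r,\beta)$ and $\delta>0$ with
\begin{equation}\label{eq:delta}
\delta(\lambda+1)<(\beta-r')\eta/2 .
\end{equation}

\textbf{Step 1: from the summary to a list of pairs.}
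We cut each level set of $W$ into cells. Let $\Omega$ be the part of the level set that has not yet been assigned. While $Q(\Omega)\ge e^{-2B}$, choose an inclusion-maximal edge set $F$ such that
\[
Q(G\supset F\mid\Omega)\ge(m^\delta q)^{|F|}.
\]
The empty set satisfies this inequality, so such an $F$ exists. Make $Z=\Omega\cap\{G\supset F\}$ a cell, put $F_Z=F$, and remove $Z$ from $\Omega$. By maximality, every edge set $E$ satisfies
\begin{equation}\label{eq:spread}
Q(G\supset E\mid Z)\le(m^\delta q)^{|E\setminus F_Z|}.
\end{equation}
Also $(m^\delta q)^{|F|}\le q^{|F|}e^{2B}$, so $|F_Z|\le2B/(\delta L)\le B$ for large $m$.

The graphs that remain unassigned have total $Q$-probability at most $2^Be^{-2B}\le e^{-m}$. By \eqref{eq:lik}, the probability that $G$ is unassigned and $|H|\le\lambda s$ is at most $m^{\lambda s}e^{-m}\to0$.

Define $F(G)=F_Z$ for $G\in Z$, and $F(G)=\emptyset$ for unassigned $G$. Lemma~\ref{lem:list} applies to this list. So, with high probability, $G$ lies in a cell $Z$ and
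\begin{equation}\label{eq:typ}
|H|\le\lambda s,\qquad |H\cap F_Z|\le\delta s .
\end{equation}

\textbf{Step 2: change of measure.}
If $H$ and $Z$ satisfy \eqref{eq:typ}, then \eqref{eq:lik} and \eqref{eq:spread} give
\[
\P(G\in Z\mid S,H,T)=Q(Z)\,Q(G\supset H\mid Z)\,q^{-|H|}\le Q(Z)\,m^{\delta|H|}q^{-|H\cap F_Z|}\le Q(Z)\,m^{\delta(\lambda+1)s}.
\]
On a cell $Z$ the summary is constant, so the rejection set is a function $R_Z(T)$ of $T$ alone. Let $S'=\{i\in S:\cL_i\le m^{r'}\}$. Given $T$, the events $\{i\in S'\}$ are independent, and each has probability at most $2m^{r'-\beta}$. For each fixed $Z$, therefore,
\[
\P\{|R_Z(T)\cap S'|\ge\eta s/2\}\le2^{2s/\eta}(2m^{r'-\beta})^{\eta s/2}.
\]
Summing over cells and using \eqref{eq:delta}, we get
\[
\P(|R\cap S'|\ge\eta s/2)\le o(1)+e^{O(s)}m^{\{\delta(\lambda+1)-(\beta-r')\eta/2\}s}\to0 .
\]
Finally, $|S\setminus S'|=o_P(s)$, because $\log\cL_i\sim N(rL,2rL)$ for an alternative. This proves the theorem.
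\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:comp}}]
\textbf{Part (a).}
Condition on the uniform variables that generate $d$ from $G$. For each $T$, a member of $\mathcal P_D$ is then a polynomial of degree at most $D$ in the edge indicators of $G$. By the Cauchy--Schwarz inequality, it suffices to bound the correlation of such polynomials $f$.

Fix $r'>r$ and $\eta\in(0,1)$ with $r'+\eta<\gamma$. A \emph{rooted graph} is a connected graph $F$ with at most $D$ edges whose vertex set $V\subset[m]$ contains $1$. The single vertex $1$ is allowed. Write $v=|V|$, and call $k=|F|-v+1$ the excess. By Cayley's formula, the number of rooted graphs with given $v$ and $k$ is at most
\begin{equation}\label{eq:cayley}
\binom m{v-1}v^{v-2}\binom{v^2}k\le(em)^{v-1}\binom{v^2}k .
\end{equation}
Call $F$ \emph{regular} if $k\le\eta(v-1)$ and $\prod_{i\in V}\cL_i\le m^{r'v}$. Let $\cE$ be the event that $\sigma_1=1$ and every rooted subgraph of $H$ is regular.

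\textbf{Step 1: $\P(\cE^c\mid\sigma_1=1)\to0$.}
Given $\sigma_1=1$, a fixed rooted graph lies in $H$ with probability at most $\pi^{v-1}(\lambda/s)^{v-1+k}$.

If some rooted subgraph violates the likelihood condition, then so does a spanning tree of it. By \eqref{eq:cayley} and a Gaussian tail bound, this has probability at most
\[
\sum_{v\ge1}(e\lambda)^{v-1}m^{-v(r'-r)^2/(4r)}\to0 .
\]
If some rooted subgraph violates the excess condition, then deleting edges gives one with excess $k_v=\lfloor\eta(v-1)\rfloor+1\ge\eta v/2$. We have $\binom{v^2}{k_v}\le(2ev/\eta)^{k_v}$ and $v\le D+1=o(s)$. For large $m$, this event has probability at most
\[
\sum_{v\ge3}(e\lambda)^{v-1}\Big\{\frac{2e\lambda(D+1)}{\eta s}\Big\}^{\eta v/2}\to0 .
\]

\textbf{Step 2: a substitute for $\one_\cE$.}
For an edge set $E$, put
\[
\chi_E=\prod_{e\in E}\frac{G_e-q}{\sqrt{q(1-q)}},\qquad z=\sqrt{(1-q)/q}.
\]
Then $\E(\chi_E\mid T,S,H)=z^{|E|}\one\{E\subset H\}$. Let $\pi_i=\P(\sigma_i=1\mid T)$, and let $H_{-V}$ be the set of links with no endpoint in $V$. Given $T$, the set $H_{-V}$ is independent of the statuses, types and links inside $V$. Define
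\[
a_F=\P(\cE,\ F\subset H\mid T,H_{-V}),\qquad
g=\sum_{F\text{ rooted}}z^{|F|}a_F\,\chi_F\,\frac{\one\{S\cap V=\emptyset\}}{\prod_{i\in V}(1-\pi_i)} .
\]
We claim that $\E(g\chi_E\mid T)=\E(\one_\cE\chi_E\mid T)$ whenever $|E|\le D$.

Condition on $(T,S,H)$ with $S\cap V=\emptyset$. The indicators of the pairs that meet $V$ are then independent Bernoulli$(q)$. So the conditional mean of $\chi_F\chi_E$ is zero unless the edges of $E$ that meet $V$ are exactly those of $F$. This happens only when $F$ is the component of vertex $1$ in $E$. For that $F$, the conditional mean is $z^{|E\setminus F|}\one\{E\setminus F\subset H_{-V}\}$. Hence
\[
\E(g\chi_E\mid T)=z^{|E|}\E\big(a_F\one\{E\setminus F\subset H_{-V}\}\mid T\big)=z^{|E|}\P(\cE,\ E\subset H\mid T),
\]
which proves the claim. The $\chi_E$ with $|E|\le D$ span the polynomials of degree at most $D$. So $\E(fg\mid T)=\E(f\one_\cE\mid T)$.

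\textbf{Step 3: the norm of $g$.}
The terms of $g$ are orthogonal given $(T,S,H)$. Also
\[
a_F\le\one\{F\text{ regular}\}\,(\lambda/s)^{|F|}\prod_{i\in V}\pi_i .
\]
Put $y=\lambda^2/(s^2q)$. Since $\pi_i/(1-\pi_i)\le2\pi\cL_i$ and $\E\prod_{i\in V}\pi_i=\pi^v$, we obtain
\[
\E g^2\le\sum_Fy^{|F|}\,\E\Big[\one\{F\text{ regular}\}\prod_{i\in V}\frac{\pi_i^2}{1-\pi_i}\Big]
\le\sum_{F:\,k\le\eta(v-1)}y^{v-1+k}(2\pi^2m^{r'})^v .
\]
We have $m\pi^2y=\lambda^2m^{-\gamma}$, and $v^2y\le m$ for large $m$. By \eqref{eq:cayley},
\[
\E g^2\le2\pi^2m^{r'}\sum_{v\ge1}v\,\big(2e\lambda^2m^{r'+\eta-\gamma}\big)^{v-1}=O(\pi^2m^{r'})=o(\pi).
\]
Step 1 gives $\E(\sigma_1-\one_\cE)^2=o(\pi)$. Therefore, uniformly in $f$,
\[
\E(f\sigma_1)=\E(fg)+\E\{f(\sigma_1-\one_\cE)\}\le o(1)\sqrt{\pi\E f^2}.
\]

\textbf{Part (b).}
Choose $t\in(\gamma,r)$ and an integer $n$ with $n(t-\gamma)>b$. Let $C=\{i:\bar\Phi(T_i)\le m^{-t}\}$. Let $f_i$ count the paths on $n$ vertices in $G[C]$ that start at $i$. Then $f_1\in\mathcal P_{n-1}$. Because $w\ne0$, counting only the paths of $H$ gives $\E(f_1\sigma_1)\ge c\pi$ for a constant $c>0$ and all large $m$.

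The sum $\sum_if_i^2$ is at most a constant times the number of trees in $G[C]$ with between $n$ and $2n$ vertices. The expected number of such trees made of nulls is $O(m^{1-t+(n-1)(\gamma-t)})=o(s)$. Any other tree can be grown from an alternative, one vertex at a time. Attaching a vertex to a given parent multiplies the expected count by at most $\lambda+sq+m^{\gamma-t}=O(1)$. So there are $O(s)$ such trees in expectation. By symmetry $\E f_1^2=O(\pi)$, which proves (b).
\end{proof}

\subsection{Proofs of lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:load}}]
For every $B$ we have $e_H(B)\le\sum_{i\in B}\ell_i$. Equality holds for $B=\{i:\ell_i>y\}$, because a link that leaves this set gives it no mass. This proves the formula for $M$. Since $|H|=\sum_i\ell_i$, it also gives
\[
y|S|-|H|+M(y)=\sum_{i\in S}(y-\ell_i)_+ .
\]
The two limits follow from the theorem of \citet{as}, applied along almost surely convergent subsequences. The bound $\ell_i\le\deg_H(i)$ supplies uniform integrability.

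For the last claim, let $B$ be the set of vertices of smallest load in a component of $H$. Every link that meets $B$ gives all its mass to $B$. At least $|B|$ links meet $B$, unless $B$ is the whole component and the component is a tree. So all loads in a component with a cycle are at least one. A tree on $n$ vertices has mean load $1-1/n<1$, so $B$ is the whole tree and all its loads equal $1-1/n$. For each fixed $n$, only $o_P(s)$ vertices lie in components that have at most $n$ vertices and contain a cycle. The claim now follows from local convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
Condition on $(S,H)$ with $|S|\le2s$. For a fixed $A$ with $|A|\le2s$,
\[
\E m^{b\,x(A)}\le(1+5qm^b)^{2s^2}=(1+5/s)^{2s^2}\le e^{10s}.
\]
There are at most $e^{2s}$ choices of $A\cap S$. Each null in $A$ has weight $m^{-b\kappa_t}=m^{t-\beta}$ and lies in $C$ with probability at most $m^{-t}$. So the sum over $A\setminus S$ contributes a factor of at most $(1+m^{-\beta})^m\le e^s$. The expected total is at most $e^{13s}$, and Markov's inequality finishes the proof.
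\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:up}}]
The two integers $|S|$ and $|H|$ have entropy $O(L)$. Together with $(G,C\cup S,K)$, they determine the family
\[
\mathcal F=\{A:\ V(K)\subset A\subset C\cup S,\ |A|=|S|,\ e_G(A)\ge|H|\},
\]
which contains $S$. The entropy in question is thus at most $\E\log|\mathcal F|+O(L)$.

Put $\Delta=\kappa_t|S|-|H|+M_K(\kappa_t)$. Taking $B=S$ in the definition of $M_K$ shows that $\Delta\ge0$. For $A\in\mathcal F$ and $B=A\cap S$,
\[
x(A)-\kappa_t|A\setminus S|\ge|H|-e_H(B)-\kappa_t(|S|-|B|)\ge-\Delta .
\]
By Lemma~\ref{lem:count}, $\log|\mathcal F|\le14s+bL\Delta$ with high probability. On the exceptional event we use $\log|\mathcal F|\le|S|L$, which contributes $o(sL)$ to the mean.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:low}}]
We take densities with respect to the law under which $G\sim Q$ and, independently, $T\sim N(0,I_m)$. Every edge set $K$ satisfies $\P(H=K\mid S)\le(\lambda/s)^{|K|}$. By \eqref{eq:lik}, the density $p_S$ of $(G,T)$ given $S$ obeys
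\[
p_S\le(1+\lambda m^b)^{e_G(S)}\prod_{i\in S}\cL_i .
\]
For $A\subset[m]$, consider the law under which all coordinates are independent, $T_i$ has mean $\mu\one\{i\in A\}$, pairs inside $A$ are edges with probability $1/s$, and other pairs are edges with probability $q$. For $s\ge2$, its density $\tilde p_A$ obeys
\[
\tilde p_A\ge m^{b\,e_G(A)}e^{-|A|^2/s}\prod_{i\in A}\cL_i .
\]
Let $\tilde p=\sum_A\pi^{|A|}(1-\pi)^{m-|A|}\tilde p_A$. This is a probability density, so $I(S;G,T)\le\E\log(p_S/\tilde p)$.

Bound $\tilde p$ from below by the single term $A=\{i\in S:\ell_i>\kappa_r\}$, whose weight is at least $m^{-\beta|A|}e^{-2s}$. Given $S$, this set is independent of $T$. So each $i\in S\setminus A$ contributes $\E\log\cL_i=rL$. Also $e_G(A)\ge e_H(A)$ and $\E e_G(S)=\E|H|+o(s)$. Hence
\[
I(S;G,T)\le L\,\E\big[\beta|A|+r(|S|-|A|)+b\{|H|-e_H(A)\}\big]+o(sL).
\]
Subtract this from $\Ent(S)\ge\beta L\,\E|S|$, and use $e_H(A)-\kappa_r|A|=M(\kappa_r)$.
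\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:list}}]
Fix $u\in(0,1/2)$, and form $K$ by keeping each link of $H$ independently with probability $u$. We will show that, given $G$, the set $K$ is nearly as hard to describe as a random subset of $G$ of the same size. A list rich in helpful links would make it easier to describe. The constants $c_1$ and $c_2$ below do not depend on $u$.

\textbf{Step 1: upper bound on $\Ent(K\mid G)$.}
Use the reference law that includes the edges of $G$ independently, with probability $m^{\epsilon-\beta-\gamma}$ on $F$ and $m^{-\beta-\gamma}$ elsewhere. Entropy is at most cross-entropy. The edges outside $K$ contribute $O(s)$ in expectation, by the bound on $|F|$ and because $\E|G|=O(m^{1+\gamma})$. Thus
\begin{equation}\label{eq:Kup}
\Ent(K\mid G)\le uL\{(\beta+\gamma)\E|H|-\epsilon\,\E|F\cap H|\}+O(s).
\end{equation}

\textbf{Step 2: reduction to $M_K$.}
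Lemma~\ref{lem:low} with $r=0$ gives $\Ent(S\mid G)\ge bL\,\E(\kappa_0|S|-|H|)-o(sL)$, since $M\ge0$. Apply Lemma~\ref{lem:up} with $t=0$ and $C=[m]$, and subtract. This gives
\begin{equation}\label{eq:Klow}
\Ent(K\mid G)\ge\Ent(S\mid G)-\Ent(S\mid G,K)\ge-bL\,\E M_K(\kappa_0)-o(sL).
\end{equation}

\textbf{Step 3: upper bound on $M_K$.}
Let $B$ attain $M_K(\kappa_0)$, and fix $y\in(\varrho,\kappa_0)$. By Lemma~\ref{lem:load}, $M(y)=o_P(s)$. Comparing $B$ with $V(K)$ gives
\[
-2\kappa_0|K|\le M_K(\kappa_0)\le M(y)-(\kappa_0-y)|B| .
\]
With high probability $|K|\le\lambda us$, and hence $|B|\le c_1us$.

Given $S$ and the types, the pairs are independent, and each pair $e$ satisfies
\[
\E u^{-\one\{e\in H\}-\one\{e\in K\}}\le1+\frac{2\lambda}{us}.
\]
When $|S|\le2s$, the conditional expectation of
\[
\sum_{A\subset S,\ |A|\le c_1us}u^{|A|-e_H(A)-e_K(A)}
\]
is therefore at most $(1+u)^{2s}e^{\lambda c_1^2us}$. Put $\zeta=c_2us/\log(1/u)$, with $c_2=3+\lambda c_1^2$. By Markov's inequality, with high probability every $A$ in the sum satisfies $e_H(A)+e_K(A)\le|A|+\zeta$.

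Apply this to $A=B$, for which $e_H(B)\ge e_K(B)=|K|$. We get both $e_H(B)\le|B|-|K|+\zeta$ and $|B|\ge2|K|-\zeta$. Since $\kappa_0>1$, with high probability
\[
M_K(\kappa_0)\le-(\kappa_0-1)|B|-|K|+\zeta\le(1-2\kappa_0)|K|+\kappa_0\zeta .
\]

\textbf{Step 4: conclusion.}
The variables $M_K(\kappa_0)/s$ and $|K|/s$ are uniformly integrable, and $b(2\kappa_0-1)=\beta+\gamma$. So \eqref{eq:Klow} and Step 3 give
\[
\Ent(K\mid G)\ge uL(\beta+\gamma)\E|H|-\beta L\zeta-o(sL).
\]
Together with \eqref{eq:Kup}, this yields
\[
\limsup\frac{\E|F\cap H|}{s}\le\frac{\beta c_2}{\epsilon\log(1/u)} .
\]
Letting $u\downarrow0$ completes the proof.
\end{proof}

\end{document}
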